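# An Approximation Scheme for Denoising Linear Models with Permuted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study denoising in the multivariate linear model with $n$ shuffled observations, $m$ responses and a fixed design of rank $d$. Maximum likelihood has risk $O(\sigma^2(d/n+\log n/m))$ but is intractable, and singular value thresholding has risk of order $\sigma^2(d/n+d/m)$. We show that at any bounded signal-to-noise ratio, the term $d/m$ can be reduced by an arbitrary constant factor in polynomial time, for every design of rank $n^{\Omega(1)}$. The design need not be random, and the permutation need not be identifiable. The estimator is a semidefinite program of constant degree. At higher degree it reaches the maximum likelihood rate, and its dependence on the degree matches a low-degree lower bound up to logarithmic factors. We also obtain an oracle inequality that allows for outliers.

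## 1 Introduction

Linear regression presumes that we know which response belongs to which covariate. When this correspondence is lost, the data follow the model

$$Y=\Pi^*AX^*+W. \tag{1}$$

Here $A\in\mathbb R^{n\times d}$ is a known design, $\Pi^*$ is an unknown permutation matrix, $X^*\in\mathbb R^{d\times m}$ is an unknown parameter, and $W$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. After deleting dependent columns, we may assume that $\operatorname{rank}(A)=d$. The denoising problem is to estimate $Y^*=\Pi^*AX^*$ with small risk

$$\mathcal R(\widehat Y)=\frac1{nm}\,\mathbb E\|\widehat Y-Y^*\|_F^2 .$$

Pananjady, Wainwright and Courtade [PWC17] proved that the maximum likelihood estimate (MLE) has error $O(\sigma^2(d/n+\log n/m))$ for every design. It is NP-hard to compute [PWC18]. They also showed that singular value thresholding (SVT) has error of order $\sigma^2(d/n+d/m)$, and that no choice of threshold does better when $d\le m$. Since SVT ignores $A$, they suggested that an efficient estimator using $A$ should improve on it.

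**Example 1 (Pose estimation).** Let $Y$ be a noisy, relabeled linear image of a known cloud of $n$ points in dimension $d=m=\sqrt n$. The error of the MLE vanishes polynomially in $n$. The worst-case error of SVT is of order $\sigma^2$, like that of the raw data.

**Example 2 (Structured designs).** One might try to recover $\Pi^*$ first and then regress. But even when $W=0$ and $X^*$ is orthogonal, this is the congruence problem for point sets, which is at least as hard as graph isomorphism [Aku98]. So we seek a method that denoises without matching.

To our knowledge, all efficient improvements on SVT make further structural assumptions, such as sparse mismatch [SBL20], or fixed dimension or noiseless random data [HSS17]. The strongest results at constant noise concern random designs. Niu, Schramm and Xu [NSX26] recover $\Pi^*$ for Gaussian $A$ and orthogonal $X^*$ when the correlation exceeds an explicit constant. Ding and Li [DL25] match Gaussian matrices at any constant correlation, and Huang et al. [HJLL26] do so for random geometric graphs. These methods build signatures from the randomness of the object being matched. Low-degree lower bounds for the associated detection problems appear in [Li25, HJLL26].

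For worst-case inputs, dense quadratic assignment has an additive approximation scheme that runs in quasi-polynomial time [AFK02, YZ14]. The use of nested convex relaxations to trade time for denoising accuracy is due to Chandrasekaran and Jordan [CJ13].

### 1.1 Our contributions

Our main result is a polynomial time approximation scheme for denoising with a worst-case design. In Example 1, at any fixed signal-to-noise ratio, it achieves risk $\varepsilon\sigma^2$ in time $n^{\mathrm{poly}(1/\varepsilon)}$ for every point cloud. The proof reduces all designs to the Gaussian one. It then shows that a constant-degree relaxation refutes any constant correlation between two independent Gaussian clouds.

Second, we bound the risk at every level of the relaxation, and show that the dependence on the level is essentially optimal in the low-degree model. Finally, we allow the model to be misspecified.

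**Notation.** We write $\mathcal P_n$ for the permutation matrices, with $\Pi_{ia}=\mathbf 1\{\pi(i)=a\}$. The Frobenius norm, operator norm and $i$th singular value of $M$ are $\|M\|_F$, $\|M\|$ and $\sigma_i(M)$. We set $r=\min\{d,m\}$, let $P$ be the orthogonal projector onto the range of $A$, and put $P^*=\Pi^*P\Pi^{*\top}$. The letters $c,C$ denote universal positive constants whose values may vary.

## 2 Main results

We first define the estimator and state the approximation scheme. We then turn to longer running times and to outliers.

### 2.1 A polynomial time approximation scheme

The MLE maximizes $\langle\Pi P\Pi^\top,YY^\top\rangle$ over $\mathcal P_n$, and we use the sum-of-squares relaxation of this problem. Let $\mathcal F_\ell$ be the space of functions on $\mathcal P_n$ given by polynomials of degree at most $\ell$ in the entries of $\Pi$. For even $\ell$, let $\mathcal K_\ell$ be the set of linear functionals $\tilde{\mathbb E}$ on $\mathcal F_\ell$ that are nonnegative on monomials and satisfy

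$$\tilde{\mathbb E}\,1=1,\qquad \tilde{\mathbb E}f^2\ge0\quad\text{for all } f\in\mathcal F_{\ell/2}.$$

Put $\mathcal Q_\ell=\{\tilde{\mathbb E}\,\Pi P\Pi^\top:\tilde{\mathbb E}\in\mathcal K_\ell\}$. This set contains $P^*$, and each $Q\in\mathcal Q_\ell$ satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q=d$.

Given $\ell$ and an integer $0\le q\le r$, the estimator has three steps.

1. Let $R$ and $R_0$ project onto the top $r$ and top $q$ right singular vectors of $Y$, and put $R_1=R-R_0$.
2. Find $\widehat Q\in\arg\max_{Q\in\mathcal Q_\ell}\langle Q,YR_1Y^\top\rangle$.
3. Return $\widehat Y_{\ell,q}=YR_0+\widehat QYR_1$.

The estimator does not use $\sigma$. Like SVT, it returns a denoised matrix and no permutation.

Step 2 is a semidefinite program of size $n^{O(\ell)}$. Its feasible set is bounded, and the uniform law on $\mathcal P_n$ is strictly feasible once identically zero monomials are discarded. So it can be solved to any accuracy in time polynomial in its size and the number of bits required. We assume an exact solution. An error in the objective is simply added to inequality (7) below.

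**Theorem 1.** *Fix $\gamma,\varepsilon\in(0,1)$ and $B\ge1$, and let $\ell\ge C\gamma^{-1}B^4\varepsilon^{-8}\log(2B/\varepsilon)$ be even. Let $n\ge n_0(\gamma,\varepsilon,B)$, and let $A$ be any design of rank $d\ge n^\gamma$. For all $m$, $q$, $\Pi^*$ and $X^*$ satisfying*

$$\sum_{i>q}\sigma_i^2(AX^*)\le B\sigma^2nd, \tag{2}$$

*we have*

$$\mathcal R(\widehat Y_{\ell,q})\le\sigma^2\Big(\frac{\varepsilon d+Cq}{m}+\frac{CB}{\varepsilon}\cdot\frac dn\Big).$$

With $q=0$, condition (2) says that the signal-to-noise ratio per direction is at most $B$ on average. This includes the instances on which SVT is known to fail: for $d\le m\le n$, those in the lower bound of [PWC17, Theorem 2] satisfy (2) with $B=1$. So when $n^\gamma\le d\le m=o(n)$, polynomial time suffices to beat the worst-case risk of SVT on this class by any prescribed factor, whatever the design.

For arbitrary $X^*$, condition (2) holds once $q$ is at least the number of singular values of $AX^*$ above $\sigma\sqrt{Bn}$. Only these directions are charged at the SVT rate.

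The main ingredient is the following refutation result. Let $U,V,U',V'$ be independent $n\times d$ standard Gaussian matrices, and define

$$g=\frac{UV^\top}{\sqrt d},\qquad g'=\frac{U'V'^\top}{\sqrt d},\qquad \omega_\ell=\frac1{n^2}\,\mathbb E\max_{\tilde{\mathbb E}\in\mathcal K_\ell}\tilde{\mathbb E}\langle g,\Pi g'\Pi^\top\rangle .$$

The Cauchy–Schwarz inequality gives only $\omega_\ell\le1$.

**Proposition 1.** *Fix $\gamma\in(0,1)$ and $\delta\in(0,1/2]$. If $\ell\ge C\gamma^{-1}\delta^{-2}\log(1/\delta)$, $n\ge n_0(\gamma,\delta)$ and $n^\gamma\le d\le n$, then $\omega_\ell\le\delta$.*

Sampling arguments in the style of [AFK02] need degree of order $\delta^{-2}\log n$ here. The degree in Proposition 1 does not grow with $n$.

### 2.2 Trading time for accuracy

Define $\mathsf{snr}=\|AX^*\|_F^2/(\sigma^2nr)$. The next result has no condition on the rank.

**Theorem 2.** *For all $(A,\Pi^*,X^*)$ and all even $\ell\in[4,n]$,*

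$$\mathcal R(\widehat Y_{\ell,0})\le C\sigma^2\Big(\frac dn+\frac{\log n}m+\frac{d\,\mathbf 1\{m>d\}}{\sqrt{nm}}+\frac{1+\sqrt{\mathsf{snr}}}{m}\sqrt{\frac{rd\log n}{\ell}}\Big). \tag{3}$$

*If $AX^*$ has rank $d$ and $\kappa=\sigma_1(AX^*)/\sigma_d(AX^*)$, then $\sqrt{\mathsf{snr}}$ may be deleted at the cost of adding $C\sigma^2\kappa^2d\log n/(m\ell)$.*

*Conversely, for all $n\ge C$, $d\le n$ and $m$, there is a design $A$ with the following property. If $1\le D\le r$ and the entries of $\widehat Y$ are polynomials of degree at most $D$ in $Y$, with coefficients depending arbitrarily on $(A,\sigma)$, then*

$$\sup_{\Pi^*,X^*:\ \mathsf{snr}\le1}\mathcal R(\widehat Y)\ge\frac{c\,\sigma^2}m\min\Big\{r,\sqrt{\frac{rd}D}\Big\}. \tag{4}$$

For $m\le d$ and bounded $\mathsf{snr}$, the bound (3) reaches the rate of the MLE by level $\ell\asymp n$. For well-conditioned signals, it gives consistency in Example 1 in quasi-polynomial time at every signal strength.

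The last term of (3) has the same order as (4) at $D=\ell/\log n$, whenever $d/r\le D\le r$. Degree $D$ is a standard proxy for time $\exp(\widetilde O(D))$. Thus (4) is evidence that the tradeoff is right, and that the exponent in Theorem 1 must grow as $\varepsilon\to0$. It is not a lower bound for all algorithms.

### 2.3 Extension to outliers

Suppose now that $Y=\Theta+W$, where $\Theta$ need not have the form $\Pi AX$. For instance, some of its rows may have been replaced.

**Corollary 1.** *Take $\ell$, $n$ and $A$ as in Theorem 1, and let $m\le d$. For every $\Theta$ with $\|\Theta\|_F^2\le B\sigma^2nd$,*

$$\frac{\mathbb E\|\widehat Y_{\ell,0}-\Theta\|_F^2}{nm}\le\min_{\Pi,X}\frac{\|\Pi AX-\Theta\|_F^2}{nm}+\sigma^2\Big(\frac{\varepsilon d}m+\frac{CB}\varepsilon\cdot\frac dn\Big).$$

## 3 Proofs

By rescaling, we take $\sigma=1$. We use three elementary properties of $\tilde{\mathbb E}\in\mathcal K_\ell$.

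- **Local laws.** On each set of at most $\ell$ rows, the values of $\tilde{\mathbb E}$ on monomials define a probability law for the labels $\pi(i)$, and these laws are consistent. If $i,j$ are independent uniform rows, then $(\pi(i),\pi(j))$ is uniform on $[n]^2$, because $\sum_{i,j}\Pi_{ia}\Pi_{jb}=1$.
- **Conditioning.** Let $\chi$ indicate that $k$ given rows have given labels, with $\tilde{\mathbb E}\chi>0$. Since $\chi^2=\chi$, the functional $f\mapsto\tilde{\mathbb E}[\chi f]/\tilde{\mathbb E}\chi$ lies in $\mathcal K_{\ell-2k}$.
- **Composition.** If also $\tilde{\mathbb E}'\in\mathcal K_\ell$, then $f\mapsto(\tilde{\mathbb E}\otimes\tilde{\mathbb E}')f(\Pi\Pi'^\top)$ lies in $\mathcal K_\ell$. Indeed, monomials expand with nonnegative coefficients, and a tensor product of positive semidefinite forms is positive semidefinite.

### 3.1 Proof of Theorem 1

Let $G$ be an $n\times r$ standard Gaussian matrix, and define

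$$\Omega=\mathbb E\max_{Q\in\mathcal Q_\ell}\langle Q,GG^\top\rangle,\qquad v=\max_{Q\in\mathcal Q_\ell}\ \max_{M\in\mathbb R^{m\times r},\,\|M\|\le1}\|Q^{1/2}WM\|_F^2,\qquad \beta=\|Y^*(I-R)\|_F .$$

We need two lemmas, proved at the end of this subsection. The second removes all dependence on the design.

**Lemma 1.** $\mathbb Ev\le C(\Omega+mr)$ *and* $\mathbb E\beta^2\le Cd(m+\sqrt{nm})\mathbf 1\{m>d\}$.

**Lemma 2.** *For every design of rank $d$, we have $\Omega\le rd+2nd\sqrt{\omega_\ell}$.*

For $Q\in\mathcal Q_\ell$ and any $Z\in\mathbb R^{n\times m}$ of rank at most $r$, projecting $W$ onto the row space of $Z$ gives

$$|\langle QZ,W\rangle|\le\|Z\|_F\sqrt v. \tag{5}$$

The error decomposes as

$$\widehat Y_{\ell,q}-Y^*=WR_0+\big(\widehat QW-(I-\widehat Q)Y^*\big)R_1-Y^*(I-R).$$

Put $b_1=\langle I-\widehat Q,Y^*R_1Y^{*\top}\rangle$. The three terms are orthogonal and $0\preceq\widehat Q\preceq I$, so

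$$\|\widehat Y_{\ell,q}-Y^*\|_F^2\le q\|W\|^2+2b_1+2v+\beta^2. \tag{6}$$

Expanding the optimality condition $\langle\widehat Q-P^*,YR_1Y^\top\rangle\ge0$ and using $P^*Y^*=Y^*$ yields the basic inequality

$$b_1\le2\langle(\widehat Q-P^*)Y^*R_1,W\rangle+v. \tag{7}$$

By (5), it follows that $b_1\le4\|Y^*R_1\|_F\sqrt v+v$. Weyl's inequality and (2) give

$$\|Y^*R_1\|_F\le\|YR_1\|_F+\sqrt d\,\|W\|\le\sqrt{Bnd}+2\sqrt d\,\|W\|.$$

Since $\mathbb E\|W\|^2\le C(n+m)$, the AM–GM inequality shows that the expectation of (6) is at most

$$Cq(n+m)+\tfrac\varepsilon3d(n+m)+\tfrac{CB}\varepsilon\mathbb Ev+\mathbb E\beta^2 .$$

Lemma 1 gives $\mathbb E\beta^2\le\frac\varepsilon3nd+Cmd/\varepsilon$. The two lemmas and Proposition 1 give $\mathbb Ev\le C(md+nd\sqrt\delta)$. Taking $\delta=c\varepsilon^4/B^2$ and dividing by $nm$ proves the theorem. ∎

**Proof of Lemma 1.** The map $M\mapsto\max_Q\|Q^{1/2}WM\|_F$ is a seminorm. So $\sqrt v$ is at most twice its maximum over a $1/2$-net of the operator norm ball, which we may take of size at most $5^{mr}$. For each fixed $M$ in the ball, the seminorm is $1$-Lipschitz in $W$ and has mean at most $\sqrt\Omega$. Gaussian concentration and a union bound prove the first claim.

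If $m\le d$, then $R=I$ and $\beta=0$. Otherwise, let $R^*$ be a projector of rank $d$ with $Y^*R^*=Y^*$. Expanding $\|YR\|_F^2\ge\|YR^*\|_F^2$ gives

$$\beta^2\le-2\langle Y^*(I-R),W\rangle+\langle R-R^*,W^\top W-nI\rangle\le2\beta\|P^*W\|_F+2d\,\|W^\top W-nI\|.$$

Now use $\mathbb E\|P^*W\|_F^2=md$ and $\mathbb E\|W^\top W-nI\|\le C(m+\sqrt{nm})$. ∎

**Proof of Lemma 2.** Let $G_\pm=(U\pm V)/\sqrt2$, which are independent standard Gaussian matrices, and realize $G$ as the first $r$ columns of $G_+$. Given $G$, the matrix

$$G_+G_+^\top-G_-G_-^\top=UV^\top+VU^\top$$

has mean $GG^\top-rI$. Since $\operatorname{tr}Q=d$, Jensen's inequality gives

$$\Omega\le rd+2\,\mathbb E\max_Q\langle Q,UV^\top\rangle=rd+2\sqrt d\ \mathbb E\max_Q\langle Q,g\rangle. \tag{8}$$

Choose a maximizing functional $\tilde{\mathbb E}_g$ measurably, and put $F(g)=\tilde{\mathbb E}_g[\Pi^\top g\Pi]$. Then

$$\mathbb E\max_Q\langle Q,g\rangle=\langle P,\mathbb EF(g)\rangle\le\sqrt d\,\|\mathbb EF(g)\|_F.$$

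By independence and the composition property,

$$\|\mathbb EF(g)\|_F^2=\mathbb E\langle F(g),F(g')\rangle=\mathbb E\,(\tilde{\mathbb E}_g\otimes\tilde{\mathbb E}_{g'})\big\langle g,(\Pi\Pi'^\top)g'(\Pi\Pi'^\top)^\top\big\rangle\le n^2\omega_\ell .$$

Substituting into (8) proves the lemma. ∎

### 3.2 Proof of Proposition 1

A permutation selects $n$ of the $n^2$ row–label pairs. This is the square-root scale at which spectral bounds fail by only a constant factor. We gain that factor by conditioning on a constant number of labels, as Alon, Krivelevich and Sudakov [AKS98] do for planted clique; constant seed sets also appear in [DL25, HJLL26]. Since $g$ has low rank, we apply the spectral bound to a matrix indexed by tuples of rows.

It suffices to prove $\omega_\ell\le C\delta$. Let $t$ be the smallest power of two with $t\ge4/\gamma$, and set

$$\eta=\delta^{2t},\qquad\tau=\sqrt{2\log(1/\eta)},\qquad k=\lceil\tau^2/\delta^2\rceil,\qquad\ell=4k+4t .$$

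Larger $\ell$ only decreases $\omega_\ell$. These parameters are fixed as $n\to\infty$, and all $o(1)$ terms are uniform in $d\in[n^\gamma,n]$.

For a matrix $x$ and $t$-tuples $I,J$ of its row and column indices, write

$$x[I,J]=\prod_{l,l'=1}^t x_{i_lj_{l'}} .$$

Call a tuple *distinct* if it has no repeated entry. We need a graph matrix bound in the spirit of [AMP16], for dependent entries and with no logarithmic factor.

**Lemma 3.** *Let $\sqrt n\le N\le n$ and $d'\ge n^\gamma/2$. Let $x_{ij}=\langle u_i,v_j\rangle/\sqrt{d'}$, where $(u_i)$ and $(v_j)$ are independent families of at most $N$ i.i.d. standard Gaussian vectors in $\mathbb R^{d'}$. Let $\Psi_{IJ}$ be deterministic square matrices of a common size at most $n^t$, with $\|\Psi_{IJ}\|\le1$. For $n\ge n_0(\gamma)$, with probability at least $1-e^{-\log^2n}$, the block matrix $(x[I,J]\Psi_{IJ})$ indexed by distinct tuples has norm at most $(Ct^2\sqrt N)^t$.*

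We prove the lemma at the end of this subsection.

Write $u_i,v_j,u'_a,v'_a$ for the rows of $U,V,U',V'$. With probability $1-o(1)$, these four matrices have operator norm at most $3\sqrt n$, their rows have norm at most $2\sqrt d$, and

$$n^{-2}\sum_{i,j}g_{ij}^4\le4,\qquad n^{-2}\sum_{i,j}(g'_{ij})^4\le4 .$$

The last two bounds follow from Chebyshev's inequality, since each average has mean $3+6/d$ and variance $O(1/n)$. The maximum defining $\omega_\ell$, divided by $n^2$, is at most $\|g\|_F\|g'\|_F/n^2$, which has second moment one. We may therefore discard events of probability $o(1)$, and we use these bounds freely.

**Step 1: Restricting each row to a short list.** A *seed* is a quadruple $\zeta=(s,b,w,c)$ of elements of $[n]^k$. For each seed, define

$$y_i=\frac1{k\sqrt d}\sum_{l=1}^kg_{is_l}v'_{b_l},\qquad L_i=\{a:|\langle y_i,u'_a\rangle|>\tau\|y_i\|\},$$

$$z_j=\frac1{k\sqrt d}\sum_{l=1}^k\mathbf 1\{c_l\in L_{w_l}\}\,g_{w_lj}u'_{c_l},\qquad K_j=\{a:|\langle z_j,v'_a\rangle|>\tau\|z_j\|\}.$$

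The vector $y_i$ is independent of $U'$, and $z_j$ is independent of the rows of $V'$ outside $b$. A standard Gaussian exceeds $\tau$ in absolute value with probability at most $\eta$. By the Chernoff bound and a union bound, with probability $1-o(1)$,

$$|L_i|,\ |K_j|\le2\eta n\qquad\text{for all }\zeta,i,j. \tag{9}$$

Now fix the Gaussian matrices and any $\tilde{\mathbb E}\in\mathcal K_\ell$. Put

$$x_{ij}=g_{ij}g'_{\pi(i)\pi(j)},\qquad h_i=\mathbf 1\{\pi(i)\in L_i\},\qquad h'_j=\mathbf 1\{\pi(j)\in K_j\}.$$

Draw $i,j$ and the entries of three $k$-tuples $s,w,\tilde s$ independently and uniformly from $[n]$. Draw their labels from the local law, and set $b=\pi(s)$ and $c=\pi(w)$. Write $\mathbf E$ for expectation in this experiment. Our goal is to bound $\mathbf Ex_{ij}$, and we claim that

$$\mathbf Ex_{ij}\le\mathbf E[h_ih'_jx_{ij}]+\frac{2(4+3\tau)}{\sqrt k}. \tag{10}$$

Let $T=k^{-1}\sum_lx_{is_l}=\langle y_i,u'_{\pi(i)}\rangle$ and $\tilde T=k^{-1}\sum_lx_{i\tilde s_l}$. The pair $(\pi(i),\pi(j))$ is uniform, so Cauchy–Schwarz gives $\mathbf Ex_{ij}^2\le4$. The $2k$ summands are exchangeable, and hence

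$$\mathbf E(T-\tilde T)^2=\frac2k\big(\mathbf Ex_{is_1}^2-\mathbf Ex_{is_1}x_{is_2}\big)\le\frac{16}k .$$

Separating diagonal and off-diagonal terms in $\|y_i\|^2$, and applying Cauchy–Schwarz to the latter, we get

$$\mathbf E\|y_i\|^2\le\frac8k+\frac{2\|V'V'^\top\|_F}{nd}\le\frac8k+\frac{18}{\sqrt d}\le\frac9k .$$

Since $|T|\le\tau\|y_i\|$ when $h_i=0$,

$$\mathbf E[(1-h_i)x_{ij}]=\mathbf E[(1-h_i)\tilde T]\le\mathbf E|T-\tilde T|+\tau\,\mathbf E\|y_i\|\le\frac{4+3\tau}{\sqrt k}.$$

Repeat the argument with $T=k^{-1}\sum_lh_{w_l}x_{w_lj}=\langle z_j,v'_{\pi(j)}\rangle$ and $\tilde T=k^{-1}\sum_lh_{\tilde s_l}x_{\tilde s_lj}$. Exchangeability still holds, and the factors $h\in\{0,1\}$ do not increase the bounds. This gives the same estimate for $\mathbf E[(1-h'_j)h_ix_{ij}]$, and proves (10).

The last term of (10) is at most $C\delta$. Conditioning on the seed leaves a functional in $\mathcal K_{4t}$. It therefore remains to show that, with probability $1-o(1)$,

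$$n^{-2}\sum_{i,j}\tilde{\mathbb E}[h_ih'_jx_{ij}]\le C\delta\qquad\text{for all seeds }\zeta\text{ and all }\tilde{\mathbb E}\in\mathcal K_{4t}. \tag{11}$$

**Step 2: Making the matrices independent of the lists.** Fix $\zeta$. Choose a $2k$-dimensional subspace $E$ containing the vectors $v_{s_l},u_{w_l}$, as a function of these vectors. Choose $E'$ in the same way from $v'_{b_l},u'_{c_l}$. Let $\mathcal G$ be the $\sigma$-field generated by these vectors, the projections of the rows of $U,V$ onto $E$, and the projections of the rows of $U',V'$ onto $E'$.

All the lists are $\mathcal G$-measurable. Given $\mathcal G$, the orthogonal components of the remaining rows are independent standard Gaussian vectors in dimension $d-2k$. Those of the seed rows vanish.

Define $\bar g,\bar g'$ like $g,g'$, using these orthogonal components. Both $\|g-\bar g\|_F$ and $\|g'-\bar g'\|_F$ are at most $9n\sqrt{2k/d}=o(n)$. By Cauchy–Schwarz under the local laws, the left side of (11) is within $o(1)$ of

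$$\rho=n^{-2}\sum_{i,j}\tilde{\mathbb E}\,\xi_{ij},\qquad\text{where }\xi_{ij}=h_ih'_j\,\bar g_{ij}\,\bar g'_{\pi(i)\pi(j)} .$$

The entries of $\bar g$ and $\bar g'$ have uniformly subexponential tails. With probability $1-o(1)$, they are at most $\log^2n$ in absolute value for all seeds.

**Step 3: Passing to tuples.** Let $f_J=n^{-1}\sum_i\prod_l\xi_{ij_l}$ for $J\in[n]^t$. Since $t$ is a power of two, repeated use of $(\tilde{\mathbb E}f)^2\le\tilde{\mathbb E}f^2$, together with Jensen's inequality, gives

$$\rho^t\le\frac1n\sum_i\tilde{\mathbb E}\Big(\frac1n\sum_j\xi_{ij}\Big)^t=n^{-t}\sum_J\tilde{\mathbb E}f_J,$$

and then

$$\rho^{t^2}\le n^{-t}\sum_J\tilde{\mathbb E}f_J^t=n^{-2t}\sum_{I,J}\tilde{\mathbb E}\,\xi[I,J].$$

Each function squared here is a sum of functions of at most $3t/2$ labels, so it lies in $\mathcal F_{2t}$. The terms in which $I$ or $J$ is not distinct contribute at most $t^2n^{-1}(\log n)^{4t^2}=o(1)$.

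For distinct $I,J$, define a matrix $\Psi_{IJ}$ indexed by distinct label tuples $I',J'$. Its entry is $\bar g'[I',J']$ if $I'\in\prod_lL_{i_l}$ and $J'\in\prod_lK_{j_l}$, and zero otherwise. Let $M$ be the block matrix $(\bar g[I,J]\Psi_{IJ})$. The sum over distinct tuples is the inner product of $M$ with the matrix

$$\big(\tilde{\mathbb E}[\mathbf 1\{\pi(I)=I'\}\mathbf 1\{\pi(J)=J'\}]\big)_{(I,I'),(J,J')}.$$

This matrix is positive semidefinite and has trace at most $n^t$. Hence

$$\rho^{t^2}\le n^{-t}\|M\|+o(1). \tag{12}$$

**Step 4: Bounding the norm.** Condition on $\mathcal G$, and suppose that the lists of this seed satisfy (9). Apart from zero rows and columns, $\Psi_{IJ}$ is a submatrix of the matrix $(\bar g'[I',J'])$ built on the index sets $\bigcup_lL_{i_l}$ and $\bigcup_lK_{j_l}$. These sets have size at most $N=\lceil2t\eta n\rceil\le n$. Lemma 3 with scalar blocks gives $\|\Psi_{IJ}\|\le(Ct^2\sqrt N)^t$.

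Given $\mathcal G$, the matrix $\bar g$ is independent of all the blocks $\Psi_{IJ}$. A second application of Lemma 3, now with $n$ in place of $N$, gives

$$\|M\|\le(Ct^2\sqrt n)^t(Ct^2\sqrt N)^t\le(Ct^5\delta^tn)^t .$$

The failure probability $e^{-\log^2n}$ allows a union bound over all $I,J$ and all $n^{4k}$ seeds. By (12),

$$\rho\le(Ct^5)^{1/t}\delta+o(1)\le C\delta.$$

This proves (11) and the proposition. ∎

**Proof of Lemma 3.** Color each row index and each column index independently and uniformly from $[t]$. Let $M$ be the part of the block matrix in which the $l$th entries of $I$ and $J$ have color $l$, for every $l$. The full matrix is $t^{2t}$ times the average of $M$ over colorings. Put $p=\lceil\log^2n\rceil$. By the triangle and Markov inequalities, it suffices to show, for each coloring, that

$$\big(\mathbb E\operatorname{tr}(MM^\top)^p\big)^{1/2p}\le(C\sqrt N)^t. \tag{13}$$

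*Comparison with independent entries.* Consider a bipartite multigraph with edge multiplicities $\mu_e$ and $\nu=2pt^2$ edges in total. Put $\alpha=\nu\,d'^{-1/4}$ and $\phi(\mu)=\mathbb E(Z+\alpha)^\mu$, where $Z\sim\mathcal N(0,1)$. We claim that

$$0\le\mathbb E\prod_ex_e^{\mu_e}\le\prod_e\phi(\mu_e). \tag{14}$$

By Wick's formula, the expectation is a sum over pairs of perfect matchings of the $\nu$ edges. The first matching pairs edges with a common left endpoint, and the second pairs edges with a common right endpoint. A pair whose union has $\kappa$ cycles contributes $d'^{\,\kappa-\nu/2}$.

A cycle of length two consists of two parallel edges. If $f$ edges lie in longer cycles, then $\kappa\le(\nu-f)/2+f/4$, so the contribution is at most $d'^{-f/4}$. Given the cycles of length two, there are at most $\nu^f$ ways to match the remaining edges. The expectation is therefore at most the sum of $\alpha^f$ over partial pairings of parallel edges, where $f$ counts the unpaired edges. This sum is the right side of (14).

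*Reduction to a single walk.* Expand the trace in (13) over closed walks $I_1,J_1,\dots,I_p,J_p$. The trace of each product of blocks is at most $n^t$ in absolute value, and its expected coefficient is nonnegative by (14).

Number each color class by a subset of $[N]$. A walk is then specified by sequences $\mathbf i_l,\mathbf j_l\in[N]^p$, for $l\in[t]$, listing its indices of color $l$. For two sequences $\mathbf i,\mathbf j\in[N]^p$, put $\psi(\mathbf i,\mathbf j)=\prod_e\phi(\mu_e)$, where $\mu_e$ counts visits to $e$ by the closed walk that alternates between them. Different pairs of colors use disjoint edges, so

$$\mathbb E\operatorname{tr}(MM^\top)^p\le n^t\sum_{(\mathbf i_l),(\mathbf j_l)}\ \prod_{a=1}^t\Big(\prod_{l=1}^t\psi(\mathbf i_l,\mathbf j_{l+a})\Big)\le n^t\Big(\sum_{\mathbf i,\mathbf j}\psi(\mathbf i,\mathbf j)^t\Big)^t .$$

Here $l+a$ is taken modulo $t$, and the last step is Hölder's inequality for the $t$ factors indexed by $a$.

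Let $H$ be an $N\times N$ matrix with i.i.d. entries, each a product of $t$ independent $\mathcal N(\alpha,1)$ variables. Then $\mathbb EH_{ij}^\mu=\phi(\mu)^t$, so the last sum equals $\mathbb E\operatorname{tr}(HH^\top)^p\le N\,\mathbb E\|H\|^{2p}$. Since $(nN)^{1/2p}\to1$, it remains to show that $\|H\|$ has $L^{2p}$ norm at most $C\sqrt N$.

*The norm of $H$.* Because $t\ge4/\gamma$, the norm $\|\mathbb EH\|=N\alpha^t$ is at most polylogarithmic in $n$. By Gaussian symmetrization, at the cost of a universal factor we may replace $H-\mathbb EH$ by the entrywise product of $H$ with an independent standard Gaussian matrix.

Let $\varsigma$ be the largest Euclidean norm of a row or column of $H$, and let $\varsigma_*=\max|H_{ij}|$. Given $H$, the expected norm of this product is at most $C(\varsigma+\varsigma_*\sqrt{\log N})$ by [BvH16, Theorem 3.1]. Gaussian concentration then bounds its conditional $L^{2p}$ norm by $C(\varsigma+\varsigma_*\sqrt p)$.

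The $L^{2p}$ norm of $\varsigma_*$ is at most $N^{1/p}(C\sqrt p)^t$, which is polylogarithmic. Each squared row or column norm is a Gaussian polynomial of degree $2t$, with mean $(1+o(1))N$ and variance $O_t(N)$. By hypercontractivity, its deviation from the mean has $L^p$ norm $O_t(p^t\sqrt N)=o(N)$. Taking the maximum costs a factor $(2N)^{1/p}\to1$, so $\varsigma$ has $L^{2p}$ norm at most $2\sqrt N$. This proves (13). ∎

### 3.3 Proof of Theorem 2

#### 3.3.1 Proof of upper bound

Put $k=\ell-1$. Call an $n\times n$ matrix-valued function $\Lambda$ of $\pi$ *local* if $\Lambda_{ij}$ depends only on $(\pi(i),\pi(j))$. The following lemma applies Maurey's empirical method [Pis81] to the local laws.

**Lemma 4.** *Fix a local $\Lambda$ and a matrix $Z$ with $n$ rows. Let $G$ be a standard Gaussian matrix of the same size as $Z$. There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma^2\le Cn\log n$ such that, for all $\tilde{\mathbb E}\in\mathcal K_\ell$,*

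$$\langle\tilde{\mathbb E}\Lambda Z,G\rangle\le\Gamma\Big(\tilde{\mathbb E}\|\Lambda Z\|_F^2+\frac1k\|Z\|_F^2\,\tilde{\mathbb E}\|\Lambda\|_F^2\Big)^{1/2}.$$

The first inequality in (8) also holds when $U,V$ have $r$ columns. Apply Lemma 4 conditionally on $V$, with $\Lambda=\Pi P\Pi^\top$, $Z=V$ and $G=U$. This gives $\Omega\le rd+C\sqrt{n\log n}\,(\Omega+nrd/k)^{1/2}$, and hence

$$\Omega\le C\big(rd+n\log n+n\sqrt{rd\log n/k}\big). \tag{15}$$

Next, put $b=\langle I-\widehat Q,Y^*Y^{*\top}\rangle$ and $\Xi=\langle(\widehat Q-P^*)Y^*,W\rangle$. Since $q=0$, we have $b_1\le b\le b_1+\beta^2$. Inequalities (7) and (5) give

$$b\le2\Xi+4\beta\sqrt v+v+\beta^2\le2\Xi+3v+3\beta^2 .$$

Lemma 4 with $\Lambda=\Pi P\Pi^\top-P^*$ and $Z=Y^*$ yields

$$\Xi\le\Gamma\Big(b+\frac2k\|Y^*\|_F^2\,\langle I-\widehat Q,P^*\rangle\Big)^{1/2}.$$

Using $\langle I-\widehat Q,P^*\rangle\le d$ and solving for $b$, we obtain

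$$b\le C\big(\Gamma^2+\Gamma\|Y^*\|_F\sqrt{d/k}+v+\beta^2\big).$$

Combining this with (6), (15) and Lemma 1 proves (3).

If $Y^*$ has rank $d$, then $\langle I-\widehat Q,P^*\rangle\le b/\sigma_d^2(Y^*)$. In this case $b\le C\big((1+\kappa^2d/k)\Gamma^2+v+\beta^2\big)$, which proves the second claim. ∎

**Proof of Lemma 4.** Assume $Z\ne0$, with rows $z_j$. Draw $s_1,\dots,s_k$ independently with probabilities $p_j=\|z_j\|^2/\|Z\|_F^2$, and draw their labels from the local law. Given these, draw a label for each row $i$ independently from its conditional local law. Let $\Delta$ be the matrix with rows

$$\Delta_i=\frac1k\sum_{l=1}^k\frac{\Lambda_{is_l}\,z_{s_l}}{p_{s_l}} .$$

Each row involves at most $k+1=\ell$ labels, which have their correct local law. So $\Delta$ has mean $\tilde{\mathbb E}\Lambda Z$. Expanding the square shows that the mean of $\|\Delta\|_F^2$ is at most the expression in parentheses in the lemma.

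The matrix $\Delta$ takes values in a set of size at most $n^{n+2k}\le n^{3n}$ that depends on neither $\tilde{\mathbb E}$ nor $G$. Let $\Gamma$ be the maximum of $|\langle\Delta,G\rangle|/\|\Delta\|_F$ over the nonzero elements of this set. Then $\mathbb E\Gamma^2\le Cn\log n$, and averaging the inequality $\langle\Delta,G\rangle\le\Gamma\|\Delta\|_F$ proves the claim. ∎

#### 3.3.2 Proof of lower bound

We use the prior studied for detection in [Li25]. Let $A$ be standard Gaussian, $\Pi$ uniform, and $O$ a uniform $d\times r$ matrix with orthonormal columns. Take $Y^*=\sqrt\lambda\,\Pi AO$, padded with $m-r$ zero columns, where $\lambda=c\min\{1,\sqrt{d/(rD)}\}$.

For a polynomial $f=\sum_\alpha f_\alpha T^\alpha$, put $|f|^2=\sum_\alpha\alpha!f_\alpha^2$. This norm is invariant under orthogonal changes of variables. For fixed $A$, let $K_i$ be the degree-$i$ part of

$$K(T)=\log\mathbb E_{\Pi,O}\exp\langle T,\sqrt\lambda\,\Pi AO\rangle,\qquad T\in\mathbb R^{n\times r}.$$

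Schramm and Wein [SW22, Theorem 2.2] prove that, under additive standard Gaussian noise, every degree-$D$ estimator of a scalar $x$ has mean squared error at least $\mathbb Ex^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!$. Here $\kappa_\alpha$ is the joint cumulant of $x$ and the signal entries listed by $\alpha$. Summing over entries gives

$$\mathbb E\|\widehat Y-Y^*\|_F^2\ge\frac{\lambda r}d\|A\|_F^2-\sum_{i\le D+1}i\,|K_i|^2. \tag{16}$$

*Norms of invariant polynomials.* Let $2j\le r+1$ and $p\in\{r,d\}$. An $O(p)$-invariant form of degree $2j$ on $\mathbb R^{n\times p}$ can be written as $f(S)=\langle F,(SS^\top)^{\otimes j}\rangle$. We may take the tensor $F$ to be symmetric within and between its $j$ pairs of indices. We claim that

$$p^jj!\,\|F\|_F^2\le|f|^2\le(4p)^jj!\,\|F\|_F^2. \tag{17}$$

Symmetrizing the coefficient tensor of $f$ gives

$$|f|^2=\frac{2^jj!}{(2j-1)!!}\sum_{\mathfrak a,\mathfrak b}p^{\operatorname{cycles}(\mathfrak a\cup\mathfrak b)}\langle F_{\mathfrak a},F_{\mathfrak b}\rangle.$$

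Here $\mathfrak a,\mathfrak b$ range over perfect matchings of $[2j]$, and $F_{\mathfrak a}$ is $F$ with its index pairs placed according to $\mathfrak a$. The matrix $(p^{\operatorname{cycles}(\mathfrak a\cup\mathfrak b)})$ has eigenvalues $\prod_{(x,y)}(p+2y-x-1)$, where the product runs over the boxes of a Young diagram of size $j$ [CM09]. Each factor lies in $[p/2,2p]$, which proves (17). The upper bound also holds for nonsymmetric $F$, since symmetrization does not increase the norm.

*Choice of the design.* Let $\Phi(S)$ be the average of $\exp(\langle A,S\rangle-\|S\|_F^2/2)$ under the action of $\mathcal P_n\times O(d)$ on $S\in\mathbb R^{n\times d}$. Then

$$K(T)=\lambda\|T\|_F^2/2+\log\Phi(\sqrt\lambda\,[T,0]).$$

Before averaging, the coefficients in the orthonormal basis $S^\alpha/\sqrt{\alpha!}$ are orthonormal Hermite polynomials in $A$. Averaging is the orthogonal projection onto invariants. So the odd parts of $\Phi$ vanish, and $\mathbb E_A|\Phi_{2j}|^2$ equals the dimension of the space of invariants of degree $2j$. This is at most the number of multigraphs with $j$ edges on $[2j]$, loops allowed, and hence at most $(Cj)^j$.

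Write $\Phi_{2j}(S)=\langle F_j,(SS^\top)^{\otimes j}\rangle$ with $F_j$ symmetric. By (17), $\mathbb E_A\|F_j\|_F^2\le(C/d)^j$. Enlarging $C$ and using Markov's inequality, we can fix $A$ such that

$$\|A\|_F^2\ge nd/2,\qquad\|A\|\le3\sqrt n,\qquad\|F_j\|_F^2\le(C/d)^j\quad\text{for }2\le2j\le r+1 .$$

For this design, $\mathsf{snr}\le9\lambda\le1$ throughout the prior.

*Conclusion.* The degree-$2j$ part of $\log\Phi$ is represented by a sum of at most $2^j$ tensors $F_{j_1}\otimes\cdots\otimes F_{j_a}$ with $j_1+\dots+j_a=j$. The coefficients have absolute value at most one. The upper bound in (17), with $p=r$, therefore gives

$$\sum_{i\le D+1}i\,|K_i|^2\le2\lambda^2nr+4\sum_{1\le j\le(D+1)/2}j\Big(\frac{C\lambda^2rj}d\Big)^j\le C\lambda^2nr .$$

For small $c$, the right side of (16) is thus at least $\lambda nr/4$. Dividing by $nm$ proves (4). ∎

### 3.4 Proof of Corollary 1

Here $R=I$ and $\operatorname{rank}(\Theta)\le m=r$. Let $b_0=\min_{\Pi,X}\|\Pi AX-\Theta\|_F^2$, and put $b=\langle I-\widehat Q,\Theta\Theta^\top\rangle$. Comparing $\widehat Q$ with the projector of a minimizing $\Pi$, as in (7), and using (5), gives $b\le b_0+4\|\Theta\|_F\sqrt v+v$. Therefore

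$$\|\widehat Y_{\ell,0}-\Theta\|_F^2=\|\widehat QW-(I-\widehat Q)\Theta\|_F^2\le b_0+6\|\Theta\|_F\sqrt v+2v .$$

The bound on $\mathbb Ev$ from Section 3.1 and the AM–GM inequality complete the proof. ∎

## 4 Discussion

Two questions remain open.

### 4.1 Unbounded signals

We have not proved an improvement on SVT that is uniform over all $X^*\in\mathbb R^{d\times m}$. Theorem 1 leaves very strong directions untouched, and Theorem 2 handles them only when the signal has rank $d$ and is well conditioned. It would be interesting to know whether an ill-conditioned signal with $\Omega(d)$ very strong directions is harder to denoise.

### 4.2 Small rank and the exponent

For $d=n^{o(1)}$, our guarantees need degree of order $\log n$, and we do not know whether constant degree suffices. For $d\ge n^\gamma$, the degree in Theorem 1 is $\widetilde O(\varepsilon^{-8})$, while Theorem 2 suggests that $\varepsilon^{-2}$ is the right order. The loss comes from the uses of Cauchy–Schwarz in Lemma 2 and in (5). The resulting programs are far too large for practical use, so a faster method with the same guarantee would be valuable.
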